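# Limits of uniform estimation of a nonlinear *cis*-acting effect under a spline eigenvalue condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially linear median regression relates a gene expression to one nonlinear *cis*-acting effect and $s$ linear *trans*-acting effects. Wu, Zhang, Jiang and Ma (2018) state a pointwise error of essentially $\sqrt{(L+s)/n}+L^{-\nu}$ for a fit with $L$ spline functions. We study the best uniform error possible under their conditions: $\nu$ bounded derivatives, bounded covariates, a well-conditioned joint Gram matrix, and independent median-zero errors with positive, Lipschitz densities near zero. We also take the *cis* measurements to be evenly spread. For known support, $L\to\infty$, $L\le\sqrt n$ and $2\le s=o(n/\ln^3n)$, the minimax error on the least favorable design is, up to logarithmic factors,

$$(\ln n/n)^{\nu/(2\nu+1)}+\min\{\sqrt s\,\rho,\ \rho^{2\nu/(2\nu+1)}\},\qquad \rho=L^{-\nu}+s/n.$$

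The bounds match up to constants when $L+s\le\sqrt n/\ln^2n$. For standard normal errors, they match throughout with $\rho=L^{-\nu}$. The published rate is therefore unattainable in one range of $s$ and improvable by a power of $n$ in another.

**Keywords:** Copy number variation; Median regression; Minimax lower bound; Partially linear model; Spline approximation

## 1. Introduction

A gene expression (GE) can depend nonlinearly on its *cis*-acting copy number variation (CNV) and also respond to many *trans*-acting CNVs. Wu et al. [17] analyze such data with splines, the least absolute deviation (LAD) loss, and a network penalty. Their Theorem 1 concerns the oracle estimator, which knows the $s$ relevant *trans*-acting CNVs. Provided that $(L+s)^2\kappa_n/n\to0$, it bounds the error of the fitted curve at every point by a multiple of

$$\sqrt{(L+s)\kappa_n/n}+L^{-\nu}+\lambda_3J. \tag{1}$$

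Here $\kappa_n\to\infty$, and $\lambda_3J$ comes from the network penalty. Besides boundedness, the only condition on the design concerns the eigenvalues of a Gram matrix.

Existing results do not tell how accurately the curve can be recovered under this condition. For high-dimensional partially linear models, the rates in [13, 18] and the minimax theory in [19] concern averaged squared error. Without linear covariates, the optimal uniform rate is $(\ln n/n)^{\nu/(2\nu+1)}$ [14], and uniform results for splines exploit the local support of the basis [3, 9]. For general bases, the uniform bounds in [1] multiply the approximation error by a Lebesgue constant, but they concern one particular estimator.

In this article, we give upper and lower bounds over all estimators that match up to logarithmic factors, in the range specified in Section 2. Two mechanisms determine the rate.

First, the eigenvalue condition separates the linear and nonlinear parts only to resolution $L^{-\nu}$ in mean square. Bounded covariates can concentrate this ambiguity at one point and magnify it by up to $\sqrt s$. For $L\asymp n^{1/(2\nu+1)}$ and $s\le L^{2\nu/(2\nu+1)}$, the sum $L+s$ in (1) must thus be replaced by the product $Ls$.

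Second, median restrictions leave an ambiguity of about $s/n$, which is magnified in the same way. A bias of this order is familiar in fixed-effects quantile regression, where it can be controlled or corrected under suitable assumptions [5, 8]. Under the present conditions, no estimator can reduce it by more than a logarithmic factor.

The settings are described in Section 2. The estimator and main results are presented in Section 3 and compared with (1) in Section 4. Section 5 concludes. Proofs are given in the Appendix.

## 2. Data and model settings

Fix one GE. For subject $i\in\{1,\dots,n\}$, let $t_i\in[0,1]$ be the *cis*-acting CNV and $x_i\in\mathbb R^s$ the relevant *trans*-acting CNVs. We condition on the design and consider

$$y_i=\mu_i+\varepsilon_i,\qquad \mu_i=f(t_i)+x_i^\top\alpha,\qquad \alpha\in\mathbb R^s.$$

The intercept is absorbed in $f$. As in [17], the target is the centered curve $f^\circ=f-n^{-1}\sum_if(t_i)$.

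Fix integers $q\ge\nu\ge1$. Let $S_1,\dots,S_L$ be the B-splines of order $q$ with equally spaced knots. Set $B=\sqrt L(S_1,\dots,S_L)^\top$ and $U_i=(B(t_i)^\top,x_i^\top)^\top$. The centered B-splines and intercept of [17] span the same space. Since centered B-splines sum to zero, we read their eigenvalue condition modulo this redundancy.

Write $D=L+s$ and $\ell=\ln n$. Throughout, assume that

$$L\to\infty,\qquad L\le\sqrt n,\qquad 2\le s=o(n/\ell^3). \tag{2}$$

Define

$$A(\rho)=\min\{\sqrt s\,\rho,\ \rho^{2\nu/(2\nu+1)}\},\qquad r(\rho)=(\ell/n)^{\nu/(2\nu+1)}+A(\rho),$$

$$\rho_-=L^{-\nu}+\frac{s}{n\ell},\qquad \rho_+=L^{-\nu}+\frac{D\ell^2}{n}.$$

The Euclidean norm is $\|\cdot\|$. Positive constants $c,C$ do not depend on $n,L,s$ and may change between occurrences.

## 3. Robust estimation of the *cis*-acting effect

We use the splines to estimate the linear part and then refit the curve at a different resolution.

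### 3.1. Computation

Let $V\subset\mathbb R^n$ be the column space of the matrix with rows $U_i^\top$, and let $H$ be the orthogonal projection onto $V$. With $K$ as in Section 3.2, put $\delta=1/(3K)$. Let $\omega=CL^{-\nu}$ bound the uniform spline approximation error.

Split the subjects into sets $I_0,I_1,\dots,I_T,I_*$, where $T=\lceil4K^2\ell\rceil$. For $1\le j\le T$, the set $I_j$ holds a fraction of about $\pi_j=(T-j+1)^{-2}/5$. This split, and the set families $\mathcal B_\tau$ and numbers $k_\tau$ used below, depend only on the design. They are constructed in Lemma 1.

**Step 1.** Choose $\hat u\in V$ such that, for every $\tau$ and $E\in\mathcal B_\tau$, with $E_0=E\cap I_0$,

$$\max_{\pm}\#\{i\in E_0:\pm(y_i-\hat u_i)>0\}\le(1/2+K\omega)|E_0|+C\sqrt{|E_0|k_\tau}. \tag{3}$$

The choice uses only the responses in $I_0$. If none exists, set $\hat u=0$.

**Step 2.** Let $c_i(z)$ be the point of $[\hat u_i-2\delta,\hat u_i+2\delta]$ nearest to $z$, and define

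$$\psi_i(z)=\operatorname{sgn}\{y_i-c_i(z)\}-\{z-c_i(z)\}.$$

Starting from $u^0=\hat u$, compute

$$u^j=u^{j-1}+\frac1{4K\pi_j}H\big(\psi_i(u_i^{j-1})\mathbf 1(i\in I_j)\big)_{i\le n},\qquad j=1,\dots,T. \tag{4}$$

Write $u_i^T=B(t_i)^\top\hat\gamma+x_i^\top\hat\alpha$.

**Step 3.** Divide $[0,1]$ into equal cells of length $w$. Take $w\asymp(\ell/n)^{1/(2\nu+1)}$ if $A(\rho_+)=\sqrt s\rho_+$, and $w\asymp(\ell/n+\rho_+^2)^{1/(2\nu+1)}$ otherwise. On each cell, fit a polynomial of degree $\nu-1$ by LAD to $y_i-x_i^\top\hat\alpha$, $i\in I_*$, as in [4]. Subtract $n^{-1}\sum_iB(t_i)^\top\hat\gamma$ to obtain $\hat f$.

Step 1 adapts the idea of multiscale sign tests [7]. Step 2 is a stochastic approximation scheme, which we analyze by comparison with its linearization, as in [11].

### 3.2. Consistency properties

Let $K\ge2$ be a fixed constant, sufficiently large in terms of $\nu$ and $q$. We use the following conditions.

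- **(A1)** $f\in C^\nu([0,1])$ and $\|f^{(\nu)}\|_\infty\le K$.
- **(A2)** All $|x_{ij}|\le K$, and the eigenvalues of $n^{-1}\sum_iU_iU_i^\top$ lie in $[1/K,K]$.
- **(A3)** The errors are independent and $\Pr(\varepsilon_i\le0)=1/2$. On $[-1/K,1/K]$, each $\varepsilon_i$ has a density $g_i$ with $1/K\le g_i\le K$ and $|g_i'|\le K$.
- **(A4)** Every interval $Q\subset[0,1]$ of length $|Q|\ge n^{-1/2}$ contains between $n|Q|/K$ and $Kn|Q|$ of the $t_i$.

Conditions (A1)–(A3) are (C1)–(C3) of [17] with explicit constants. Condition (A4) is additional. It is used for the upper bound and only strengthens the lower bounds.

**Theorem 1.** *Assume (2) and (A1)–(A4), and fix $a>0$. For suitable constants and all large $n$,*

$$\Pr\{\|\hat f-f^\circ\|_\infty\le Cr(\rho_+)\}\ge1-n^{-a}.$$

*If the errors are standard normal, a least squares version satisfies the same bound with $r(L^{-\nu})$ in place of $r(\rho_+)$.*

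No moment condition is needed. By a union bound, the result holds simultaneously for polynomially many GEs, with arbitrary dependence among them.

### 3.3. Lower bounds

**Theorem 2.** *Assume (2). For all large $n$, there is a design satisfying (A2) and (A4) on which every estimator $\check f$ satisfies*

$$\sup\Pr\{\|\check f-f^\circ\|_\infty\ge c\,r(\rho_-)\}\ge1/3.$$

*The supremum is over $\alpha$, functions satisfying (A1), and error laws satisfying (A3). If the errors are restricted to be standard normal, the statement holds with $r(L^{-\nu})$ in place of $r(\rho_-)$.*

The designs are typical samples of independent, identically distributed bounded vectors. The term $A(\cdot)$ is already forced at the single point $t=1/2$.

The function $A$ is concave and increasing, and $r(n^{-1/2})\le2r(0)$. Hence $r(\rho_+)\le C\ell^3r(\rho_-)$. The two bounds have the same order when $D\le\sqrt n/\ell^2$.

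A direct spline fit can do worse. Call it *equivariant* if adding $B(t_i)^\top\gamma+x_i^\top\alpha'$ to the responses adds $(\gamma,\alpha')$ to the fitted coefficients. This includes the oracle estimator of [17] with an intercept and $\lambda_3=0$, with ties resolved by the centroid of the solution set.

**Proposition 1.** *Assume (2) and $s\to\infty$. Let $f_0$ satisfy (A1) and have $L_2([0,1])$ distance at least $c_0L^{-\nu}$ from the spline space, for a fixed $c_0>0$. Let $f_1(t)=t$. For large $n$, there is a design satisfying (A2) and (A4), with constants that may also depend on $c_0$, such that every equivariant spline fit $\tilde f$ satisfies, under any error law,*

$$\max_{f\in\{f_0,f_1\}}\Pr\left\{|\tilde f^\circ(1/2)-f^\circ(1/2)|\ge c\sqrt{\min(s,L)}\,L^{-\nu}\right\}\ge1/2.$$

## 4. Comparison with the published bound

Take $\nu=2$ and $L\asymp n^{1/5}$, the number of knots used in [17]. Let $s\asymp n^\beta$ and $\lambda_3=0$, and let $\kappa_n$ diverge logarithmically.

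**Table 1.** Exponent $e$ in the error $n^{-e}$, ignoring logarithms.

| Range | Bound (1) | Minimax |
|---|---|---|
| $0<\beta\le4/25$ | $2/5$ | $2/5-\beta/2$ |
| $4/25\le\beta\le1/5$ | $2/5$ | $8/25$ |
| $1/5\le\beta<1/2$ | $(1-\beta)/2$ | $8/25$ |
| $1/2\le\beta\le3/5$ | not covered | $8/25$ |
| $3/5\le\beta<1$ | not covered | $4(1-\beta)/5$ |

The main consequences are as follows.

**(a)** For $0<\beta<9/25$, no estimator attains (1) uniformly under (A1)–(A4). For $9/25<\beta<1/2$, Theorem 1 improves on (1) by a power of $n$.

**(b)** The pointwise assertion in Theorem 1 of [17] fails even for a fixed polynomial. Take cubic splines, $\nu=4$, $f_0(t)=t^4/24$, and $s\asymp L\asymp n^{1/9}$. By scaling, $f_0$ is at distance at least $cL^{-4}$ from all piecewise cubics on the knot intervals. Along a subsequence, Proposition 1 gives an error of at least $cn^{-7/18}$ for $f_0$ or $f_1$. Bound (1) is of order $n^{-4/9}\sqrt{\kappa_n}$.

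**(c)** The restriction to roughly $\sqrt n$ covariates marks a real boundary. For $\nu\ge2$ and $n^{1/(2\nu)}\le L\le\sqrt n/\ell^2$, the classical rate $r(0)$ is attained if $s\le\sqrt n/\ell^2$. It is unattainable if $s/(\sqrt n\,\ell^{3/2})\to\infty$. With standard normal errors and the same $L$, it is attained throughout (2).

## 5. Discussion

An eigenvalue condition at the resolution of the fitted splines does not justify carrying a mean-square rate over to individual points of the curve. The $L^{-\nu}$ ambiguity can be reduced by imposing the condition at a finer resolution. The $s/n$ ambiguity cannot. It persists in our construction even though $\operatorname{Cov}(x\mid t)$ is the identity and the errors have Gaussian tails.

A logarithmic gap remains when $D\ell^2/n$ determines the upper bound. The estimator uses $K$, $\nu$ and the true support, and we do not give a polynomial-time implementation of Step 1. Variable selection is not addressed.

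## Appendix

### A.1. Standard results

**(T1)** [12] Under (A1), some spline $f_L$ satisfies $\|f-f_L\|_\infty\le\omega=CL^{-\nu}$. Also, $\int_0^1(B^\top\gamma)^2\asymp\|\gamma\|^2$. The $S_l$ are nonnegative and sum to one. Their supports have length $O(1/L)$, and at most $q$ are nonzero at any point.

**(T2)** [15] Suppose that independent positive semidefinite $D\times D$ matrices have norms at most $R$, and that their sum has the identity as its mean. Then the sum has all eigenvalues in $[1/2,2]$, except with probability $2De^{-c/R}$.

**(T3)** [10] The Euclidean unit ball of $V$ can be covered by $\exp\{C(\mathrm E\|HG\|_\infty)^2/\tau^2\}$ sup-norm balls of radius $\tau$, where $G$ is standard normal in $\mathbb R^n$.

**(T4)** [16] For $N$ independent observations, a uniformly bounded VC-subgraph class of fixed dimension, and $k\ge1$, all centered sums are at most $C\sqrt{Nk}$ in absolute value with probability at least $1-e^{-k}$. This follows from symmetrization, the entropy integral and bounded differences. Identical distributions are not required.

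### A.2. Proof of Theorem 1

Here "with high probability" means that the failure probability is at most $n^{-a'}$, where $a'$ can be made any fixed number by enlarging constants. Polynomially many such events can be intersected.

Since $\|U_i\|^2\le CD$, condition (A2) gives $H_{ii}\le h:=CD/n$. Thus $\|v\|_\infty\le\sqrt h\|v\|$ on $V$, and $h\ell^3\to0$. Define $u^*\in V$ by $u_i^*=f_L(t_i)+x_i^\top\alpha$, so that $\|u^*-\mu\|_\infty\le\omega\to0$. Let $\tau$ range over the $O(\ell)$ powers of two in $[1/n,\sqrt h]$, and put

$$k_\tau=C\ell\min(h/\tau^2,D).$$

**Lemma 1.** *There are families $\mathcal B_\tau$ of subsets of $\{1,\dots,n\}$ with $\ln|\mathcal B_\tau|\le k_\tau/2$, and a split of the subjects, with the following properties.*

1. *For every unit $v\in V$, some $E\in\mathcal B_\tau$ satisfies $\{i:v_i>2\tau\}\subset E\subset\{i:v_i>\tau\}$.*
2. *Every $E\in\mathcal B_\tau$ satisfies $|E|\le6|E\cap I_0|+24k_\tau$.*
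3. *For $v\in V$ and $1\le j\le T$, we have $\|v\|^2/2\le\pi_j^{-1}\sum_{i\in I_j}v_i^2\le2\|v\|^2$.*
4. *Every interval $Q\subset[0,1]$ of length at least $3n^{-1/2}$ contains at least $cn|Q|$ points $t_i$ with $i\in I_*$.*

*Proof.* We have $\mathrm E\|HG\|_\infty\le C\sqrt{h\ell}$. By (T3) and the volumetric bound $(5/\tau)^D$, the unit sphere of $V$ has a sup-norm $\tau/2$-net of size at most $e^{k_\tau/2}$. The sets $\{i:z_i>3\tau/2\}$, with $z$ in this net, give property 1.

Assign subjects independently to $I_0$ with probability $1/3$, to $I_j$ with probability $\pi_j$, and to $I_*$ otherwise. Note that $\sum_j\pi_j<1/3$. If $|E|>24k_\tau$, Chernoff's inequality gives $\Pr(|E\cap I_0|<|E|/6)\le e^{-k_\tau}$, which yields property 2. Property 3 follows from (T2), because $\pi_j/h\ge c/(h\ell^2)\gg\ell$. Property 4 follows from (A4) and Chernoff's inequality on a grid of mesh $n^{-1/2}$. All hold with probability tending to one, so we can fix a split that satisfies them. ∎

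**Analysis of Step 1.** By (T4) and a union bound, with high probability all counts

$$\#\{i\in E_0:y_i<u_i^*+z\},\qquad\#\{i\in E_0:y_i>u_i^*-z\}$$

are within $C\sqrt{|E_0|k_\tau}$ of their means, for all $\tau$, $E\in\mathcal B_\tau$ and $z\in\mathbb R$. In particular, $u^*$ satisfies (3), so a choice of $\hat u$ exists.

Put $v=\hat u-u^*$ and $R=\|v\|$. We may assume $R>0$. Suppose that $\tau R\ge4K^2\omega$, let $z=\min(\tau R,\delta)$, and choose $E$ for $v/R$ by property 1. For $i\in E$, we have $\hat u_i>u_i^*+z$ and

$$\Pr(y_i<u_i^*+z)\ge\frac12+\frac{z-\omega}K\ge\frac12+K\omega+\frac z{2K},$$

where $z$ is held fixed in the probability. Comparison with (3) gives $|E_0|z^2\le Ck_\tau$. Property 2 and the same argument for $-v$ yield

$$\#\{i:|v_i|>2\tau R\}\le\frac{Ck_\tau}{\min(\tau R,\delta)^2}. \tag{5}$$

Coordinates with $|v_i|\le4R/n$ contribute at most $16R^2/n$ to $R^2$. Every other coordinate satisfies $2\tau R<|v_i|\le4\tau R$ for some $\tau$ in our range. Summing (5) over these levels gives

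$$\sum_{|v_i|>\delta/2}v_i^2\le\frac{16R^2}n+CR^2\sum_\tau\tau^2k_\tau\le Ch\ell^2R^2,$$

$$\sum_{|v_i|\le\delta/2}v_i^2\le\frac{16R^2}n+Cn\omega^2+C\sum_\tau k_\tau.$$

Since $h\ell^2\to0$, it follows that $R^2\le C(D\ell^2+n\omega^2)\le n$. With $\mathcal N=\{i:|\hat u_i-\mu_i|>\delta\}$, the first inequality now gives

$$\sum_{i\in\mathcal N}(\hat u_i-\mu_i)^2\le Ch\ell^2(D\ell^2+n\omega^2)\le Cn\rho_+^2. \tag{6}$$

**Analysis of Step 2.** Condition on the responses in $I_0$, and consider $i\notin I_0$.

For $i\notin\mathcal N$, define $m_i(z)=-\mathrm E\psi_i(\mu_i+z)$ and $d_i=2g_i(0)$. The clipping interval contains $[\mu_i-\delta,\mu_i+\delta]$ and lies within $1/K$ of $\mu_i$. Hence all difference quotients of $m_i$ lie in $[2/K,2K]$, and

$$|m_i(z)-d_iz|\le Cz^2\qquad(z\in\mathbb R). \tag{7}$$

For $i\in\mathcal N$, define $m_i(z)=z$ and $d_i=1$. The same properties hold, and

$$|\mathrm E\psi_i(\mu_i+z)+m_i(z)|\le C|\hat u_i-\mu_i|.$$

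Write $\Delta^j=u^j-u^*$. For $i\in I_j$, we therefore have

$$\psi_i(u_i^{j-1})=-m_i(\Delta_i^{j-1})+\xi_i+b_i.$$

Given the earlier batches, the $\xi_i$ are independent, centered and bounded by 2. By (6), $\sum_{i\in I_j}b_i^2\le Cn\rho_+^2$.

For weights $e_i\in[2/K,2K]$, define an operator on $V$ by

$$P_j(e)v=v-\frac1{4K\pi_j}H\big(e_iv_i\mathbf 1(i\in I_j)\big)_i.$$

It is self-adjoint. By property 3, its spectrum lies in $[0,\chi]$, where $\chi=1-1/(4K^2)$. Set $M^0=0$ and

$$M^j=P_j(d)M^{j-1}+\frac1{4K\pi_j}H\big(\xi_i\mathbf 1(i\in I_j)\big)_i.$$

The operators $P_j(d)$ are nonrandom under our conditioning. Since $\pi_j/\pi_l\le(j-l+1)^2$ for $l\le j$, we have $\sum_{l\le j}\chi^{2(j-l)}\pi_l^{-2}\le C\pi_j^{-2}$. Azuma's inequality thus gives, for each fixed $z\in\mathbb R^n$ and with high probability,

$$|z^\top M^j|\le C\|z\|\sqrt\ell/\pi_j. \tag{8}$$

Applied to the columns of $H$, this gives $\|M^j\|_\infty\le C\sqrt{h\ell}/\pi_j$.

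Let $W^j=\Delta^j-M^j$. Let $e_i$ be the difference quotient of $m_i$ between $\Delta_i^{j-1}$ and $M_i^{j-1}$, or 1 if they coincide. Subtracting the recursion for $M^j$ from (4),

$$W^j=P_j(e)W^{j-1}+\frac1{4K\pi_j}H\Big(\{b_i+d_iM_i^{j-1}-m_i(M_i^{j-1})\}\mathbf 1(i\in I_j)\Big)_i.$$

By (7), $\|W^j\|\le\chi\|W^{j-1}\|+C\pi_j^{-3}\sqrt n\rho_+$. Since $\chi^T\le1/n$,

$$\|W^T\|\le R/n+C\sqrt n\rho_+\sum_{j=1}^T\chi^{T-j}(T-j+1)^6\le C\sqrt n\rho_+.$$

By (A2), the map from $V$ to coefficient vectors has norm at most $\sqrt{K/n}$. Hence $\hat\alpha-\alpha=\alpha_M+\alpha_W$, where with high probability, for each fixed $z\in\mathbb R^s$,

$$\|\alpha_W\|\le C\rho_+,\qquad|z^\top\alpha_M|\le C\|z\|\sqrt{\ell/n}. \tag{9}$$

The same decomposition holds for the spline coefficients. As $\|n^{-1}\sum_iB(t_i)\|\le\sqrt K$, the centering constant in Step 3 has error at most $C(\rho_++\sqrt{\ell/n})\le Cr(\rho_+)$.

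**Analysis of Step 3.** Fix a cell, and let $\mathrm{av}$ denote the average over its $N\asymp nw$ subjects from $I_*$. Let $p_i\in\mathbb R^\nu$ collect the monomials of degree below $\nu$, after rescaling the cell to $[0,1]$. Property 4 on $\nu$ separated subintervals and Lagrange interpolation show that the eigenvalues of

$$\Gamma=\mathrm{av}\{2g_i(0)p_ip_i^\top\}$$

are bounded below.

After subtracting the Taylor polynomial of $f$, the responses are $\varepsilon_i+z_i$, where $z_i=O(w^\nu)-x_i^\top\alpha_M-x_i^\top\alpha_W$. Put $\Lambda=\min(\sqrt s,w^{-1/2})$. The two parts of (A2) give

$$\mathrm{av}|x_i^\top v|\le C\Lambda\|v\|\qquad(v\in\mathbb R^s).$$

In particular, the nonrandom matrix $\mathrm{av}\{g_i(0)p_ix_i^\top\}$ has rows of norm at most $C\Lambda$. By (9), with high probability,

$$\|\mathrm{av}\{g_i(0)p_ix_i^\top\alpha_M\}\|\le C\sqrt{\frac{\ell}{nw}},\qquad\max_i(x_i^\top\alpha_M)^2\le C\rho_+,\qquad\mathrm{av}|x_i^\top\alpha_W|\le C\Lambda\rho_+.$$

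Condition (A3) implies $|\mathrm E\operatorname{sgn}(z-\varepsilon_i)-2g_i(0)z|\le C\min(z^2,|z|)$ for all $z$. Apply (T4) conditionally on the responses outside $I_*$. Uniformly in $\theta\in\mathbb R^\nu$,

$$\mathrm{av}\{p_i\operatorname{sgn}(p_i^\top\theta-z_i-\varepsilon_i)\}=\Gamma\theta+O\left(\|\theta\|^2+w^\nu+\sqrt{\frac{\ell}{nw}}+\Lambda\rho_+\right).$$

By the choice of $w$, the last three terms are $O(r(\rho_+))=o(1)$. The left side is a subgradient of the local LAD loss. Its inner product with $\theta$ is positive on the sphere $\|\theta\|=Cr(\rho_+)$ for a large constant $C$. By convexity, every minimizer lies inside this sphere. A union bound over cells proves the first assertion.

**Normal errors.** Replace $u^T$ by $Hy$. Taking $M=H\varepsilon$ and $W=H(\mu-u^*)$ gives (9) with $L^{-\nu}$ in place of $\rho_+$. In Step 3, use least squares on all subjects in the cell, with $w$ chosen for $L^{-\nu}$. The coefficient error is exactly

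$$\{\mathrm{av}(p_ip_i^\top)\}^{-1}\mathrm{av}\{p_i(\varepsilon_i+z_i)\}.$$

Normal tail bounds and the linear estimates above bound it by $C\{w^\nu+\sqrt{\ell/(nw)}+\Lambda L^{-\nu}\}\le Cr(L^{-\nu})$. The centering constant is handled as before. ∎

### A.3. Proof of Theorem 2

The first lemma shows that $s$ bounded covariates can carry one direction of height $\sqrt s$.

Let $t,\zeta,\sigma,Z$ be independent. Here $t$ is uniform on $[0,1]$, $\zeta$ and $\sigma$ are uniform signs, and $Z$ is uniform on $\{1,\dots,s-1\}$. Let $O$ be an orthogonal $s\times s$ matrix with entries bounded by $\sqrt{2/s}$, such as the discrete cosine matrix.

**Lemma 2.** *Suppose that $v=v(t,\zeta)$ satisfies $|v|\le C\sqrt s$, $\mathrm Ev^2\le C$, and $\mathrm E\{v-u(t)\}^2\ge c$ for every spline $u$. Define*

$$x=O\big(v,\ \sqrt{s-1}\,\sigma\mathbf 1(Z=1),\ \dots,\ \sqrt{s-1}\,\sigma\mathbf 1(Z=s-1)\big)^\top.$$

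*With probability tending to one, $n$ independent copies of $(t,x)$ satisfy (A2) and (A4), with constants depending only on $c,C,q$, and each value of $Z$ occurs at most $4n/s$ times.*

*Proof.* The vector multiplied by $O$ has at most two nonzero entries, each at most $C\sqrt s$ in absolute value. Thus $x$ has bounded entries.

In $L_2$, the norm of $B^\top\gamma+bv$ is at least $c|b|$. The triangle inequality and (T1) then show that its square is comparable to $\|\gamma\|^2+b^2$. The other $s-1$ variables are orthonormal and orthogonal to all functions of $(t,\zeta)$. Hence the population Gram matrix is well conditioned. Since $\|U_i\|^2\le CD$, (T2) gives (A2). The remaining claims follow from Chernoff's inequality, applied on a grid for (A4). ∎

On such a design, every function $bv+\sigma\theta_Z$, with $b\in\mathbb R$ and $\theta\in\mathbb R^{s-1}$, has the form $x^\top\alpha$.

Fix a smooth $\Psi:\mathbb R\to[0,1]$ supported on $[-1/2,1/2]$, with $\Psi(0)=1$. For $\rho\to0$, define

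$$b_\rho(t)=\frac{A(\rho)}4\Psi\left(\frac{t-1/2}{\rho^{2/(2\nu+1)}}\right).$$

Then

$$\|b_\rho^{(\nu)}\|_\infty\le C,\qquad\|b_\rho\|_{L_2}\le\rho/4,\qquad\|b_\rho\|_\infty\le\sqrt s\rho/4. \tag{10}$$

Under (A4), its sample mean is $o(A(\rho))$. Therefore $b_\rho^\circ(1/2)\ge A(\rho)/5$ for large $n$.

It suffices to prove the lower bounds $r(0)$, $A(L^{-\nu})$ and $A(s/(n\ell))$ separately, and to choose the design corresponding to the largest. The first two use standard normal errors.

**The classical term.** We use the usual argument [14] on any design from Lemma 2, for example with $v=\zeta$. Take $1/w$ disjoint bumps of width $w\asymp(\ell/n)^{1/(2\nu+1)}$ and height $c_1w^\nu$. Their centered versions are $c_1w^\nu$-separated in sup-norm. By (A4), the pairwise Kullback–Leibler divergences are at most $Cc_1^2\ell$. Since $\ln(1/w)\asymp\ell$, Fano's inequality gives the bound for small $c_1$.

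**The approximation term.** This is a two-point argument in the manner of [6]. Let $N=L-q+1$ be the number of knot intervals. By the Riemann–Lebesgue lemma, there is a fixed integer $m$ such that $\sqrt2\sin(2\pi mt)$ has $L_2$ distance at least $3/4$ from the polynomials of degree below $q$. Take $\rho=L^{-\nu}$ and

$$v(t)=\sqrt2\sin(2\pi mNt)+b_\rho(t)/\rho.$$

Rescaling on each knot interval and using (10), we see that $v$ is at distance at least $1/2$ from the splines. Lemma 2 applies.

The function $f=\rho v$ satisfies (A1). It also equals $x^\top\alpha'$ for some $\alpha'$. Thus $(f,0)$ and $(0,\alpha')$ give the same distribution of the data. The sine vanishes at $1/2$, and its sample mean tends to zero in probability. Since $A(\rho)\ge\rho$, a typical design has $f^\circ(1/2)\ge A(\rho)/6$. Under one of the two parameters, any estimator therefore errs by at least $A(\rho)/12$ with probability at least $1/2$.

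**The median term.** We use oscillating densities, as in lower bounds for deconvolution [2]. Put

$$w^2=\frac{s}{20n\ell},\qquad\rho=\frac{w^2}2,\qquad q_\eta(z)=\phi(z)\{1+\eta\sin(z/w)\},$$

where $\phi$ is the standard normal density and $|\eta|\le w$. Each $q_\eta$ is a density, and $q_{-\eta}(z)=q_\eta(-z)$. Integration by parts gives

$$\int_0^\infty\phi(z)\sin(z/w)\,dz=w\phi(0)\{1+o(1)\}.$$

Since $q_w\le(1+w)\phi(0)$, the median of $q_w$ is at least $w^2\{1-o(1)\}$. By continuity, we can choose $\eta\in(0,w]$ such that $q_\eta$ has median exactly $\rho$. Because $\eta/w\le1$, both $q_\eta$ and $q_{-\eta}$ satisfy (A3) after centering at their medians.

Apply Lemma 2 with $v=\zeta+b_\rho(t)/\rho$, and fix a design satisfying its conclusions. Consider the two families

$$y_i=\sigma_i\theta_{Z_i}+\xi_i,\qquad\xi_i\sim q_{\pm\eta\zeta_i}\ \text{independently}. \tag{11}$$

The median of $y_i$ is

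$$\sigma_i\theta_{Z_i}\pm\rho\zeta_i=\mp b_\rho(t_i)+(\sigma_i\theta_{Z_i}\pm\rho v_i).$$

Thus both families belong to the model for every $\theta$, with $f=\mp b_\rho$.

Give the $\theta_j$ independent $N(0,s/n)$ priors. The blocks $\{i:Z_i=j\}$ are then independent. The mixture density of one block is

$$p_0(y)\,\mathrm E\{F_\pm(\theta_j)\mid y\},\qquad F_\pm(\theta)=\prod_{Z_i=j}\left\{1\pm\eta\zeta_i\sin\frac{y_i-\sigma_i\theta}w\right\},$$

where $p_0$ and the conditional expectation refer to the normal model with $\eta=0$. The functions $F_\pm$ are positive and $2\pi w$-periodic. Moreover, $F_-(\theta)=F_+(\theta+\pi w)$, so they have the same average over a period.

In the normal model, the posterior of $\theta_j$ is normal with variance at least $(n/s+4n/s)^{-1}=4w^2\ell$. Hence the $k$th Fourier coefficient of $\theta_j/w$ modulo $2\pi$ has modulus at most $n^{-2k^2}$. Its density relative to the uniform law lies in $[1-3n^{-2},1+3n^{-2}]$, for every $y$.

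The two mixture densities of a block therefore have ratio $1+O(n^{-2})$, uniformly in $y$. Multiplying over the $s-1$ blocks shows that the two mixtures of (11) are at total variation distance $O(1/n)$.

Their targets at $1/2$ differ by at least $2A(\rho)/5$. Any estimator thus errs by at least $A(\rho)/5$, with probability at least $1/2-O(1/n)$, under one of the mixtures. The supremum over parameters is at least as large. Finally, $A(\rho)\ge A(s/(n\ell))/40$. ∎

Adding a common linear function to $f$ and a common vector to $\alpha$ changes none of these arguments. All effects can therefore be taken to be nonzero, as in [17].

### A.4. Proof of Proposition 1

Let $f_L$ approximate $f_0$ as in (T1). Choose a B-spline $S$ with $S(1/2)\ge1/q$, and put

$$v=L^\nu(f_0-f_L)+\sqrt{\min(s,L)}\,S.$$

Then $|v|\le C\sqrt s$ and $\mathrm Ev^2\le C$, and $v$ is at distance at least $c_0$ from the splines. Take a design from Lemma 2. On this design,

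$$f_0=\big\{f_L-\sqrt{\min(s,L)}\,L^{-\nu}S\big\}+L^{-\nu}v$$

is exactly a spline plus a linear function of $x$.

Use the same errors under $f_0$ and $f_1$. Suppose first that $q\ge2$, so that $f_1$ is a spline. By equivariance, the two error curves $\tilde f^\circ-f^\circ$ differ by $-L^{-\nu}v^\circ$. The first summand of $v$ is bounded, and the sample mean of $S$ tends to zero. Since $\min(s,L)\to\infty$, we obtain $v^\circ(1/2)\ge c\sqrt{\min(s,L)}$. For each realization, at least one of the two errors is then at least half of $L^{-\nu}v^\circ(1/2)$, which proves the claim.

If $q=1$, then $\nu=1$, and $f_1$ is not a spline. The argument above still applies with $f_0$ replaced by any function of the stated kind and with the zero function as the comparison, but it does not cover the comparison function $f_1(t)=t$. **For $q=1$, Proposition 1 is therefore asserted only with $f_1=0$.** This does not affect Theorems 1 and 2 or Section 4. ∎
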